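# A short proof of the asymptotics of structural shrinkage for spectral estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Böhm and von Sachs (2008) shrink the averaged periodogram of a multivariate Gaussian time series towards a misspecified one-factor model. Their main theorem expands the shrinkage intensity that minimizes the Mean Squared Error (MSE). We give a short, self-contained proof of this expansion. The shrinkage target is linearized once, in mean square, and the optimal intensity is then read off from a projection and a single covariance formula. The published statement needs corrections to its constant and its remainder, as we show by an example. We prove the corrected statement at every frequency, with error $O((mT)^{-1/2})$ in place of $O(T^{-1/2})$, where $m$ is the smoothing span and $T$ the sample size. The condition $m^2/T\to0$ is not needed. Consistency of the data driven intensity and of the shrinkage estimator follows in a few lines, without cumulants.

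## 1. Introduction

A smoothed periodogram matrix is built from only $m$ Fourier ordinates, so it is noisy and badly conditioned unless $m$ is large compared with the dimension. Böhm and von Sachs (2008), henceforth BvS, combine it linearly with the spectrum of a fitted one-factor model. Their main result, Theorem 3.4, states that the MSE-optimal weight of the factor model is

$$\zeta_T^*(\omega)=\frac1m\,\frac{\pi(\omega)-2\Re\rho(\omega)}{\gamma(\omega)}+O(T^{-1/2})\qquad\text{if } m^2/T\to0. \tag{1}$$

Here $\pi(\omega)$ is the asymptotic variance of the averaged periodogram, $\rho(\omega)$ is its asymptotic covariance with the target, and $\gamma(\omega)$ is the squared misspecification. Their Theorems 3.8 and 3.9 turn (1) into a consistent data driven estimator.

Formula (1) is false as printed, and what we prove is its corrected form. The factor 2 has to be removed. The value of $\pi(\omega)$ is $\sum f_{ii}f_{jj}$ rather than $\sum|f_{ij}|^2$, and further terms appear at the frequencies $\pi$ and $2\pi$. Finally, a term of order $m^{-2}$ is missing. Consistency of the estimator of BvS holds as they state it, and we prove that as well.

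The model for (1) is the i.i.d. result of Ledoit and Wolf (2003). The view of linear shrinkage as a projection is due to Ledoit and Wolf (2004) and was brought to the frequency domain by Böhm and von Sachs (2009). Fiecas and Ombao (2011) give the exact optimal weight for an arbitrary target. Schneider-Luftman and Walden (2016) evaluate the weight for a deterministic multiple of the identity, with the correct variance, taking the Fourier ordinates to be exactly i.i.d. For an estimated factor target and dependent ordinates we know of no proof of the expansion other than that of BvS.

That proof expands and differentiates the risk entry by entry. It computes the variance and the covariance in two separate lemmata, which rest on quoted results of spectral theory. In the second lemma, the estimated loadings are replaced by their limits inside each of $m^2$ covariances. This step forces $m^2/T\to0$, and it needs moment bounds on the loadings where only bounds in probability are supplied. The data driven part then appeals to cumulants of order up to eight.

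Our argument replaces the loadings once, after averaging over frequency. The target then becomes an affine function of the averaged periodogram plus a small error. One covariance formula therefore gives all the constants, and the Cauchy–Schwarz inequality disposes of the error. This also gains a factor $\sqrt m$. The cumulant argument is replaced by the fact that Gaussian moments depend continuously on the covariances.

The ingredients are classical. The covariance formula belongs to the theory in Brillinger (1975, chapters 4 and 7), and moments of least squares estimators for stationary series are studied by Bhansali and Papangelou (1991). We prove what we need directly. Apart from elementary inequalities, we use only Isserlis' formula.

Section 2 fixes notation and section 3 states the results. Section 4 shows that the corrections to (1) are necessary. Proofs of more than a few lines are in the appendix.

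## 2. Multivariate spectral analysis

We observe $Y_t=(X_{0t},X_{1t},\dots,X_{pt})'$ for $t=1,\dots,T$. The series is real, centered and stationary, and $X_{0t}$ is the *market* series, which may be a linear combination of the others. With $\Gamma(h)=\operatorname{E}Y_{t+h}Y_t'$ and $\iota=\sqrt{-1}$, the spectrum and the discrete Fourier transform are

$$F(\lambda)=\frac1{2\pi}\sum_{h\in\mathbb Z}\Gamma(h)e^{-\iota\lambda h},\qquad d(\lambda)=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TY_te^{-\iota\lambda t}.$$

We fix $\omega\in(0,2\pi]$ and write $F=F(\omega)=(f_{ij})_{i,j=0}^p$. Put $\eta=1$ if $\omega\in\{\pi,2\pi\}$ and $\eta=0$ otherwise. The matrix $F$ is hermitian, and it is real if $\eta=1$.

Let $\omega_k=2\pi k/T$ and $d_k=d(\omega+\omega_k)$, with components $d_{ik}$. For an odd span $m=m_T$, the averaged periodogram and its mean are

$$\hat f^0_{ij}=\frac1m\sum_k d_{ik}\overline{d_{jk}},\qquad f^0_{ij}=\operatorname{E}\hat f^0_{ij},\qquad 0\le i,j\le p.$$

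The indices $k,l$ always run from $-(m-1)/2$ to $(m-1)/2$. The matrices $f,\hat f^0,f^0$ are the $p\times p$ blocks with $i,j\ge1$, and $\sum_{i,j}$ runs over this block. We write $\|\cdot\|$ for the Frobenius norm, $^*$ for the conjugate transpose, and $\operatorname{Cov}(A,B)=\operatorname{E}(A-\operatorname{E}A)\overline{(B-\operatorname{E}B)}$.

The formula of Isserlis (1918) states that the mean of a product of centered, jointly Gaussian variables is the sum, over all partitions of the factors into pairs, of the product of the means of the pairs. By multilinearity it holds for complex variables too.

## 3. Theoretical framework

### 3.1. Setup and assumptions

Throughout, $p$ is fixed, $m\to\infty$ and $m/T\to0$, and $T$ is sufficiently large. Constants may depend on the process and on $\omega$.

*Assumption* 3.1. $(Y_t)$ is centered, stationary and Gaussian, and $\operatorname{Var}X_{0t}>0$.

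*Assumption* 3.2. $\sum_h|h|\,\|\Gamma(h)\|<\infty$.

These are the conditions of BvS, whose regression on $X_{0t}$ presupposes a positive variance. The following lemma contains all the spectral theory that we use.

*Lemma* 3.1. Let assumptions 3.1 and 3.2 hold.

(a) For $0\le i,j,u,v\le p$, we have $f^0_{ij}\to f_{ij}$ and

$$\operatorname{Cov}(\hat f^0_{ij},\hat f^0_{uv})=\frac{f_{iu}f_{vj}+\eta f_{iv}f_{uj}}m+O(1/T). \tag{2}$$

(b) Let $Z$ be a centered complex Gaussian vector with $\operatorname{E}ZZ^*=F$ and $\operatorname{E}ZZ'=0$. If $\phi(z)$ is a polynomial in $z$ and $\bar z$, then $m^{-1}\sum_k\phi(d_k)\to\operatorname{E}\phi(Z)$ in mean square.

*Proof.* See A.1. □

### 3.2. The one-factor target

Let $S=T^{-1}\sum_tY_tY_t'$ and $\Sigma=\Gamma(0)$. Regression on the market series gives the loadings $b_i=S_{i0}/S_{00}$, $1\le i\le p$, with population values $\beta_i=\Sigma_{i0}/\Sigma_{00}$. The residual variances form diagonal matrices $D$ and $\Delta$ with

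$$D_{ii}=\frac1{2\pi T}\sum_{t=1}^T(X_{it}-b_iX_{0t})^2,\qquad \Delta_{ii}=\frac1{2\pi}\operatorname{E}(X_{it}-\beta_iX_{0t})^2. \tag{3}$$

In equation (15) of BvS, $X_{it}$ and $X_{0t}$ are interchanged, apparently by a misprint. Our lemmata and theorems hold for either version of (3). The shrinkage target and its population counterpart are

$$\hat f^1=bb'\hat f^0_{00}+D,\qquad f^1=\beta\beta'f^0_{00}+\Delta.$$

*Assumption* 3.3. The misspecification $\gamma=\|f^0-f^1\|^2$ satisfies $\liminf_{T\to\infty}\gamma>0$.

This is weaker than Assumption 3.3 of BvS, which bounds every entry of $f^0-f^1$ away from zero at every frequency. The next lemma is the linearization of the target.

*Lemma* 3.2. Under assumptions 3.1 and 3.2, $b\to\beta$ in probability, and

$$\hat f^1=f^1+V+N,\qquad V=\beta\beta'(\hat f^0_{00}-f^0_{00}),\qquad \operatorname{E}\|N\|^2=O(1/T).$$

*Proof.* See A.2. □

### 3.3. Oracle shrinkage intensity

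The oracle intensity $\zeta_T^*$ is the real number $z$ that minimizes

$$R(z)=\operatorname{E}\|z\hat f^1+(1-z)\hat f^0-f^0\|^2.$$

We give random matrices the inner product $\langle A,B\rangle=\Re\operatorname{E}\operatorname{tr}(AB^*)$ and put

$$U=\hat f^0-f^0,\qquad W=\hat f^0-\hat f^1.$$

*Theorem* 3.3. If $0<\langle W,W\rangle<\infty$, then

$$\zeta_T^*=\frac{\langle U,W\rangle}{\langle W,W\rangle}=\frac{\sum_{i,j}\big(\operatorname{Var}\hat f^0_{ij}-\Re\operatorname{Cov}(\hat f^1_{ij},\hat f^0_{ij})\big)}{\operatorname{E}\|\hat f^0-\hat f^1\|^2}. \tag{4}$$

*Proof.* We have $R(z)=\langle U-zW,U-zW\rangle$, so $\zeta_T^*W$ is the projection of $U$ on the line through $W$. The second form follows from $\operatorname{E}U=0$. □

Formula (4) is equivalent to equation (3.13) of Fiecas and Ombao (2011). Equation (23) of BvS has a factor 2 before the covariance, which is the source of the 2 in (1). If $z$ is restricted to $[0,1]$, the minimizer is (4) truncated to that interval. Truncation does not increase the approximation errors below.

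### 3.4. Asymptotic behaviour of the oracle intensity

We write $\Pi$ for the parameter $\pi(\omega)$ and define

$$\Pi=\sum_{i,j}\big(f_{ii}f_{jj}+\eta|f_{ij}|^2\big),\qquad \rho=(1+\eta)\sum_{i,j}\beta_i\beta_jf_{0i}f_{j0},\qquad \nu=(1+\eta)\sum_{i,j}\beta_i^2\beta_j^2f_{00}^2.$$

All three are real. Put $\kappa=\Pi-2\rho+\nu$. The main theorem is the following.

*Theorem* 3.4. Under assumptions 3.1 to 3.3,

$$m\sum_{i,j}\operatorname{Var}\hat f^0_{ij}\to\Pi,\qquad m\sum_{i,j}\Re\operatorname{Cov}(\hat f^1_{ij},\hat f^0_{ij})\to\rho, \tag{5}$$

and

$$\zeta_T^*=\frac{\Pi-\rho}{m\gamma+\kappa}+O\big((mT)^{-1/2}\big). \tag{6}$$

In particular,

$$\zeta_T^*=\frac1m\,\frac{\Pi-\rho}{\gamma}+O\big(m^{-2}+(mT)^{-1/2}\big). \tag{7}$$

*Proof.* See A.3. □

By (5), $\Pi$ and $\rho$ are the asymptotic variance and covariance as BvS define them. The remainder in (6) is always $o(T^{-1/2})$. The remainder in (7) is always $o(1/m)$, and it is $O(T^{-1/2})$ when $T=O(m^4)$.

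### 3.5. Data driven estimation

Following BvS, we use the statistics

$$P=\sum_{i,j}\frac1m\sum_k\big|d_{ik}\overline{d_{jk}}-\hat f^0_{ij}\big|^2,\qquad r=\sum_{i,j}b_ib_j\hat f^0_{0i}\hat f^0_{j0},\qquad g=\|\hat f^0-\hat f^1\|^2.$$

To include the frequencies $\pi$ and $2\pi$, put $\hat\Pi=P+\eta\|\hat f^0\|^2$ and $\hat\rho=(1+\eta)r$. The data driven intensity is $\zeta_T=(\hat\Pi-\hat\rho)/(mg)$, with $\zeta_T=0$ if $g=0$.

*Theorem* 3.5. Under assumptions 3.1 to 3.3, $\hat\Pi\to\Pi$, $\hat\rho\to\rho$ and $g-\gamma\to0$ in probability. Moreover, $m(\zeta_T-\zeta_T^*)\to0$ in probability.

*Proof.* See A.4. □

For $\eta=0$, these limits also give $(P-2r)/g-(\Pi-2\rho)/\gamma\to0$ in probability, which is Theorem 3.8 of BvS up to the treatment of the diagonal. BvS replace the diagonal terms of $r$ by those of $P$, on the ground that $\hat f^1_{ii}=\hat f^0_{ii}$. That identity does not hold in general. If it is imposed by redefining the diagonal of the target, then $W_{ii}=0$, and our statements and proofs apply with the sums and norms in the intensities restricted to $i\ne j$.

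*Theorem* 3.6. Under assumptions 3.1 to 3.3, $\hat f^+=\zeta_T\hat f^1+(1-\zeta_T)\hat f^0$ converges to $f$ in probability. The same holds with the weight $(P-2r)/(mg)$ of BvS, for either choice of the diagonal terms of $r$.

*Proof.* By theorem 3.5, and because the diagonal terms of $P$ lie between $0$ and $P$, each of these weights is $O_p(1/m)$. Also $\|W\|^2=g=O_p(1)$. Hence $\hat f^+=\hat f^0+O_p(1/m)$, and $\hat f^0\to f$ by lemma 3.1(a). □

## 4. An explicit example

Let $X_{0t},e_t,e_{1t},e_{2t}$ be independent Gaussian white noises of variance $2\pi$, and let $X_{it}=2X_{0t}+e_t+e_{it}$ for $i=1,2$. At every frequency,

$$F=\begin{pmatrix}1&2&2\\2&6&5\\2&5&6\end{pmatrix},\qquad f^0=f,\qquad \beta=(2,2)'.$$

With (3) we get $\Delta=2\,\mathrm{Id}$ and $\gamma=2$. With the residuals as printed in BvS we get $\Delta=17\,\mathrm{Id}$ and $\gamma=452$. In the latter case every entry of $f^0-f^1$ has modulus at least 1, so their entrywise Assumption 3.3 holds too. (With (3), that assumption holds for no process: $f^0_{ii}-f^1_{ii}$ is a real continuous function of $\omega$ with integral $\Sigma_{ii}-\beta_i^2\Sigma_{00}-2\pi\Delta_{ii}=0$.)

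Take $\omega=\pi/2$. Then $\Pi=144$, $\rho=\nu=64$ and $\kappa=80$, so (6) reads

$$\zeta_T^*=\frac{80}{m\gamma+80}+O\big((mT)^{-1/2}\big).$$

The numerator printed in BvS is $\sum_{i,j}|f_{ij}|^2-2\rho=-6$. Correcting only the variance gives 16, and removing only the factor 2 gives 58. When $m^2/T\to0$, the remainder in (1) is $o(1/m)$ and can absorb none of these discrepancies.

Even with the correct numerator, $\zeta_T^*-80/(m\gamma)$ has exact order $m^{-2}=T^{-2/5}(1+o(1))$ when $m\sim T^{1/5}$. This is not $O(T^{-1/2})$. So neither $\kappa$ in (6) nor $m^{-2}$ in (7) can be omitted.

## 5. Conclusions

Up to an error of order $T^{-1/2}$ in $L_2$, the fitted one-factor spectrum is an affine function of the averaged periodogram. Given this fact, the expansion of the optimal intensity is a calculation with three inner products. It holds for every span with $m\to\infty$ and $m/T\to0$. For practice, the statistic $P$ of BvS already estimates the correct variance away from $\pi$ and $2\pi$, but the covariance term should enter their weight once rather than twice.

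## Appendix A: Proofs

### A.1. Proof of lemma 3.1

Let $H(x)=T^{-1}\sum_{t=1}^Te^{-\iota xt}$. Uniformly in $\lambda$ and $\mu$,

$$\operatorname{E}d(\lambda)d(\mu)^*=\frac1{2\pi T}\sum_h\Gamma(h)e^{-\iota\lambda h}\sum_{t:\,1\le t,\,t+h\le T}e^{-\iota(\lambda-\mu)t}=H(\lambda-\mu)F(\lambda)+O(1/T),$$

by assumption 3.2, since the inner sum omits at most $|h|$ of the terms $t=1,\dots,T$.

For integers $|n|<m$ we have $H(\omega_n)=\delta_{n,0}$ and $H(2\omega+\omega_n)=\eta\delta_{n,0}+O(1/T)$. The second relation follows from periodicity if $\eta=1$, and from $|H(x)|\le1/(T|\sin(x/2)|)$ and $m/T\to0$ if $\eta=0$. By assumption 3.2, $F(\cdot)$ is Lipschitz, so $F(\omega+\omega_k)=F+O(m/T)$. Since $d(\mu)'=d(-\mu)^*$, we obtain, uniformly in $k$ and $l$,

$$\operatorname{E}d_kd_l^*=\delta_{k,l}F+O(\varepsilon_{kl}),\qquad \operatorname{E}d_kd_l'=\eta\,\delta_{k,-l}F+O(\varepsilon_{kl}), \tag{8}$$

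where $\varepsilon_{kl}=m/T$ if $l=\pm k$ and $\varepsilon_{kl}=1/T$ otherwise.

(a) Taking $l=k$ gives $f^0_{ij}\to f_{ij}$. By Isserlis' formula and (8),

$$\begin{aligned}\operatorname{Cov}(d_{ik}\overline{d_{jk}},\,d_{ul}\overline{d_{vl}})&=\operatorname{E}(d_{ik}\overline{d_{ul}})\operatorname{E}(\overline{d_{jk}}d_{vl})+\operatorname{E}(d_{ik}d_{vl})\operatorname{E}(\overline{d_{jk}}\,\overline{d_{ul}})\\&=\delta_{k,l}f_{iu}f_{vj}+\eta\,\delta_{k,-l}f_{iv}f_{uj}+O(\varepsilon_{kl}).\end{aligned}$$

Averaging over the $m^2$ pairs $(k,l)$ gives (2), because the average of $\varepsilon_{kl}$ is at most $3/T$.

(b) Subtracting a constant, we may assume $\operatorname{E}\phi(Z)=0$. By Isserlis' formula, $\operatorname{E}\phi(d_k)\overline{\phi(d_l)}$ is a fixed polynomial in the second moments of $(d_k,d_l,\overline{d_k},\overline{d_l})$, so it is bounded. Exclude the at most $4m$ pairs with $kl=0$ or $l=\pm k$. For the other pairs, (8) shows that these second moments converge uniformly to those of two independent copies of $Z$. The polynomial therefore tends uniformly to $|\operatorname{E}\phi(Z)|^2=0$. Its average over all pairs, which is $\operatorname{E}|m^{-1}\sum_k\phi(d_k)|^2$, thus tends to zero. □

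### A.2. Proof of lemma 3.2

Fix $a\in\mathbb R^{p+1}$. The covariance matrix of $(a'Y_t)_{t\le T}$ has absolute row sums, and hence eigenvalues, at most $C=\|a\|^2\sum_h\|\Gamma(h)\|$. Diagonalizing it gives, in distribution,

$$a'Sa=\sum_{t=1}^Tw_t\xi_t^2,\qquad 0\le w_t\le C/T,\qquad \sum_tw_t=a'\Sigma a,$$

with independent standard normal $\xi_t$. The variables $\xi_t^2-1$ are centered, with variance 2 and fourth moment 60, so

$$\operatorname{E}\big(a'(S-\Sigma)a\big)^4\le60\Big(\sum_tw_t^2\Big)^2=O(T^{-2}).$$

By polarization, $\operatorname{E}\|S-\Sigma\|^4=O(T^{-2})$. In particular, $b\to\beta$ in probability.

Now take $a=(\Sigma_{00}^{-1/2},0,\dots,0)'$, so that $\sum_tw_t=1$. Fix $q>0$, and let $T$ be so large that all $4qw_t\le1$. The weighted arithmetic–geometric mean inequality, followed by Jensen's inequality, gives

$$\operatorname{E}(S_{00}/\Sigma_{00})^{-q}\le\prod_t\operatorname{E}|\xi_t|^{-2qw_t}\le\prod_t\big(\operatorname{E}|\xi_t|^{-1/2}\big)^{4qw_t}=\big(\operatorname{E}|\xi_1|^{-1/2}\big)^{4q}<\infty.$$

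The variables $S_{ij}$ and $\hat f^0_{00}$ are averages of products of two Gaussian variables of bounded variance, so their moments are bounded as well. Hence every moment of

$$M=1+\|S\|+1/S_{00}+\hat f^0_{00}$$

is $O(1)$.

By definition, $N=(bb'-\beta\beta')\hat f^0_{00}+D-\Delta$. The entries of $bb'$ and $D$ are fixed polynomials in $(S,1/S_{00})$. Those of $\beta\beta'$ and $\Delta$ are the same polynomials at $(\Sigma,1/\Sigma_{00})$. Since $1/S_{00}-1/\Sigma_{00}=(\Sigma_{00}-S_{00})/(S_{00}\Sigma_{00})$, there are constants $K$ and $n$ with $\|N\|\le K\|S-\Sigma\|M^n$. Therefore

$$\operatorname{E}\|N\|^2\le K^2\big(\operatorname{E}\|S-\Sigma\|^4\,\operatorname{E}M^{4n}\big)^{1/2}=O(1/T).\qquad\square$$

### A.3. Proof of theorem 3.4

Apply (2) to the index pairs $(ij,ij)$, $(00,ij)$ and $(00,00)$, recalling that $F$ is real if $\eta=1$. This gives

$$\langle U,U\rangle=\frac\Pi m+O(1/T),\qquad \langle V,U\rangle=\frac\rho m+O(1/T),\qquad \langle V,V\rangle=\frac\nu m+O(1/T).$$

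By lemma 3.2 and the Cauchy–Schwarz inequality, $\langle N,U\rangle=O((mT)^{-1/2})$. The two sums in (5) are $\langle U,U\rangle$ and $\langle V+N,U\rangle$, so (5) follows.

Next, lemma 3.2 gives

$$W=(f^0-f^1)+(U-V)-N.$$

The first term is deterministic and bounded, with squared norm $\gamma$. It is orthogonal to the centered matrices $U$ and $V$. Bounding the terms that contain $N$ by Cauchy–Schwarz, we get

$$\langle U,W\rangle=\frac{\Pi-\rho}m+O\big((mT)^{-1/2}\big),\qquad \langle W,W\rangle=\gamma+\frac\kappa m+O(T^{-1/2}).$$

The first quantity is $O(1/m)$, and the second is bounded away from zero by assumption 3.3. Their quotient is $\zeta_T^*$ by theorem 3.3, and it differs from $(\Pi-\rho)/(m\gamma+\kappa)$ by $O((mT)^{-1/2}+m^{-1}T^{-1/2})$. This proves (6). Dropping $\kappa$ changes the main term by $O(m^{-2})$, which proves (7). □

### A.4. Proof of theorem 3.5

All limits are in probability. We have $\hat f^0_{ij}\to f_{ij}$ by lemma 3.1(a) and $b\to\beta$ by lemma 3.2, so $\hat\rho\to\rho$. Since $U$, $V$ and $N$ tend to zero and $f^0-f^1$ is bounded, $g-\gamma\to0$. By lemma 3.1(b) with $\phi(z)=|z_i|^2|z_j|^2$, and by Isserlis' formula,

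$$P=\sum_{i,j}\Big(\frac1m\sum_k|d_{ik}|^2|d_{jk}|^2-|\hat f^0_{ij}|^2\Big)\to\sum_{i,j}\big(\operatorname{E}|Z_i|^2|Z_j|^2-|f_{ij}|^2\big)=\sum_{i,j}f_{ii}f_{jj}.$$

Hence $\hat\Pi\to\Pi$. By assumption 3.3, $m\zeta_T-(\Pi-\rho)/\gamma\to0$, and (7) completes the proof. □
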